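\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\rep}{\mathrm{rep}}
\begin{document}

\title{Iterated-logarithm bounds on the size of test batteries built from Krichevsky codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider batteries of tests for random number generators in which every test compresses the whole binary sample with the Krichevsky code of some memory. Fix the significance level and $\delta\in(0,1)$. It is shown that $\log^*n+O(1)$ memories are necessary and sufficient to reject every $n$-bit word that the code of some memory shortens by $\delta n$ bits, where $\log^*$ is the iterated logarithm. We also consider testing an infinite sequence whenever its length doubles, with the significance level shared among all the tests. Then $(2\sqrt2+o(1))\sqrt{\log^*n}$ memories per length suffice to reject all sequences that these codes compress linearly at infinitely many tested lengths. With $c\sqrt{\log^*n}$ memories, $c<2$, the missed sequences form a set of Hausdorff dimension~1.
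\end{abstract}

\textbf{keywords:} random number generator, battery of tests, Krichevsky code, twice-universal code, iterated logarithm, shift register, Hausdorff dimension.

\section{Introduction}
Generators of random numbers are checked with batteries of statistical tests \cite{tu01,nist}, and any data compressor can serve as such a test \cite{rm}. Ryabko \cite{src} proposed to compare tests by the Hausdorff dimension of the set of sequences that one test accepts and another rejects. He applied this to the Krichevsky codes for Markov chains of different memories and to the Lempel--Ziv code LZ77. His advice is to put the LZ77 test in a battery, together with several memories that grow with the sample length $n$, for instance as $\log\log n$ and $\sqrt{\log n}$.

This advice leaves open how many memories are needed, and which ones. The question is not trivial, because a longer memory does not replace a shorter one. It has more parameters to learn, and the cost of learning can hide a real defect. Let us call a battery \emph{$\delta$-complete} if it rejects every word that the Krichevsky code of \emph{some} memory shortens by $\delta n$ bits. The alphabet is binary, each code is applied to the whole sample, and nothing is assumed about the source.

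We obtain three results.
\begin{itemize}
\item For fixed $\delta$ and a fixed significance level, the smallest $\delta$-complete battery has $\log^*n+O(1)$ memories (Theorem~1). The lower bound counts only the memories within about $\log\log n$ of $\log n$. It remains true if all other memories, and the LZ77 test as encoded in \cite{src}, are added free of charge.
\item At the level $2^{-\theta n}$ the size is $\Theta(\theta\log n)$, for $\theta$ between a large multiple of $\log\log n/\log n$ and a small constant (Theorem~2). So keeping a linear saving takes many more memories than detecting one.
\item Let an infinite sequence be tested at the lengths $2,4,8,\ldots$, with the significance level shared among all the tests. Then $(2\sqrt2+o(1))\sqrt{\log^*n}$ memories per length reject every sequence with a linear saving at infinitely many of these lengths. With $c\sqrt{\log^*n}$ memories, $c<2$, a set of dimension~1 is missed (Theorem~3).
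\end{itemize}

The closest earlier work, apart from \cite{src}, is the following. The twice-universal code \cite{twice} mixes all memories. Csisz\'ar and Shields \cite{cs} showed that the best memory for the Krichevsky code tends to infinity even for a fair coin. D\k{e}bowski \cite{deb} bounds a related estimate of the memory by the longest repetition and, for ergodic sources of entropy $h$, asymptotically by $(\log n)/h$. Time-adaptive testing \cite{adapt} reduces the cost of a battery, with a justification based on stationary ergodic sources. Jordon and Moser \cite{jm} separate PPM with unbounded memory from PPM with any fixed memory. These papers do not estimate the size of a complete battery, and we know of no earlier lower bound on it that grows with $n$.

Our examples use several known ideas. Hiding a dependence from short memories is the idea of the two-faced processes \cite{rm,src}. We implement it by a linear homomorphism of de Bruijn graphs, in the spirit of Lempel \cite{lem}, and we use the classical joining of shift register cycles \cite{gol}. The sets $A_r$ below are a cyclic form of the ``tribes'' of Ben-Or and Linial \cite{bl}.

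Section II gives the definitions and five auxiliary claims. Section III deals with samples of a given length, and Section IV with infinite sequences. After a short conclusion, the claims are proved in the Appendix.

\section{Definitions and preliminaries}
Logarithms are binary, and $\ell=\lfloor\log n\rfloor$. Put $Y_0=1$, $Y_{i+1}=2^{Y_i}$ and $\log^*n=\min\{i:Y_i\ge n\}$.

\subsubsection*{Krichevsky tests}
The measure $K_k$ of memory $k$ \cite{kt} gives probability $1/2$ to each of the first $k$ letters. The \emph{context} of any later letter consists of the $k$ preceding letters. If the letter has followed this context $a$ times, and the opposite letter $b$ times, its probability is $(a+1/2)/(a+b+1)$. Up to rounding, the number of bits saved on $x\in\{0,1\}^n$ is $\tau_k(x)=n+\log K_k(x)$. If $N(w)$ is the number of occurrences of $w$ in $x$, then
\begin{equation}\label{tau}
\tau_k=\sum_{|w|=k}g(N(w0),N(w1)),\qquad g(a,b)=\log\frac{(2a-1)!!\,(2b-1)!!}{(a+b)!},
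\end{equation}
where $(-1)!!=1$. Put $\tau^*=\max_k\tau_k$. In \cite{src} the codes are restarted after each block; here the sample is a single block.

An occurrence of a context together with the next letter will be called an \emph{observation}. Adding one observation changes $\tau_k$ by
\begin{equation}\label{step}
g(a+1,b)-g(a,b)=\log\frac{2a+1}{a+b+1}\in[-\log(a+b+1),\,1).
\end{equation}
In particular $g(1,0)=0$. Since $2^{g(b,b)}=(2b-1)!!/(2b)!!$, we have $g(b,b)\le-1$ for $b\ge1$, and $g(b,b)\to-\infty$. Put $I(a,b)=a\log\frac{2a}{a+b}+b\log\frac{2b}{a+b}$, so that $0\le I(a,b)\le a+b$. It is known \cite{wst} that for $a+b\ge1$
\begin{equation}\label{kt}
I(a,b)-\tfrac12\log(a+b)-1\le g(a,b)\le I(a,b).
\end{equation}
Hence $|g(a,b)|\le a+b$, and $g(\lambda-1,1)/\lambda\to1$ as $\lambda\to\infty$.

\subsubsection*{Batteries of tests}
A battery is a set $S$ of memories with positive weights $\omega_k$, $\sum\omega_k\le1$. At the level $\alpha$ it rejects $x$ if $\omega_k2^{\tau_k(x)}\ge1/\alpha$ for some $k\in S$. By Markov's inequality a fair coin is rejected with probability at most $\alpha$. The battery is \emph{$\delta$-complete} if it rejects all $x\in\{0,1\}^n$ with $\tau^*(x)\ge\delta n$. Let $B(n,\delta,\alpha)$ be the least size of such a battery. Our lower bounds will also hold for the mixture, which rejects when $\sum_k\omega_k2^{\tau_k(x)}\ge1/\alpha$.

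\subsubsection*{Testing infinite sequences}
A \emph{doubling battery} $T$ applies a finite set $S_\ell$ of memories to the prefix of length $2^\ell$, for $\ell=1,2,\ldots$. Its weights satisfy $\sum_\ell\sum_{k\in S_\ell}\omega_{\ell,k}\le1$. Following \cite{src}, let $R_T$ be the set of sequences accepted at some level $\alpha>0$. Thus $x\in R_T$ if and only if the numbers $\omega_{\ell,k}2^{\tau_k(x_1\ldots x_{2^\ell})}$ are bounded. The sequences that we want to reject form the set
$$Z=\{x:\ \limsup_{\ell\to\infty}2^{-\ell}\tau^*(x_1\ldots x_{2^\ell})>0\}.$$
The Hausdorff dimension of a set of sequences is that of the corresponding set of numbers $0.x_1x_2\ldots$. We use the mass distribution principle \cite{fal}: if a finite measure is positive on $X$ and is at most $2^{-\sigma n+o(n)}$ on all cylinders of length $n$, then $\dim X\ge\sigma$.

\subsubsection*{Empirical entropy and repetitions}
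Let $\bar N$ and $\bar\tau_k$ refer to the word $x$ closed into a cycle. Closing adds $k$ observations, so by (\ref{step}) we have $|\bar\tau_k-\tau_k|\le3\ell^2$ for $k\le2\ell$ and $\ell\ge2$. Put
$$I_k=\sum_{|w|=k}I(\bar N(w0),\bar N(w1)),\qquad \rep_k=\sum_{|w|=k,\ \bar N(w)\ge2}\bar N(w).$$
Let $I'_k$ be the part of $I_k$ that comes from contexts with $\bar N(w)\ge2$. The number $1-I_k/n$ is the empirical conditional entropy of order $k$, so $I_k$ is nondecreasing in $k$. A context that occurs once contributes nothing to (\ref{tau}), and therefore
\begin{equation}\label{rep}
\tau_k\le\rep_m\quad\text{for all }k\ge m.
\end{equation}

{\bf Claim 1.} Let $|x|=n$ and $0\le m<m'\le n$.
\begin{itemize}
\item[i)] If $0\le j\le\ell$ and $\bar\tau_{\ell-j}\le\Delta$, then $I_k\le\Delta+(j+2)2^{-j}n$ for all $k\le\ell-j$.
\item[ii)] $\sum_{m\le k<m'}I'_k\le4\sum_{m\le k<m'}\bar\tau_k+16n$.
\item[iii)] For every $s>0$,
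$$\rep_{m'}\le\sum_{|w|=m,\ \bar N(w)>2^{m'-m-s}}\bar N(w)+\frac1s\Big(n+\sum_{m\le k<m'}I'_k\Big).$$
\end{itemize}

\subsubsection*{Two-faced cyclic words}
A \emph{system} is a finite collection of ordinary and cyclic words. Its counts $N(w)$ are summed over its members, and $\tau_k$ is defined by (\ref{tau}). Its total length is denoted by $\|\cdot\|$.

A set $F\subset\{0,1\}^d$ is \emph{balanced} if each word of length $d-1$ is a prefix and a suffix of equally many members of $F$. The difference of two nested balanced sets is balanced. Let $F(w)$ be the number of members of $F$ with prefix $w$, and put
$$\gamma_m(F)=\sum_{|w|=m}g(F(w0),F(w1)),\qquad 0\le m<d.$$
The next claim moves these savings from memory $m$ to memory $p+m$.

{\bf Claim 2.} Let $d\ge2$ and $p\ge5d$. For each nonempty balanced $F\subset\{0,1\}^d$ there is a system $\CC(F)$ of at most $|F|$ cyclic words, each of length at least $2^p-1$, such that $\|\CC(F)\|=(2^p-1)|F|$ and:
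\begin{itemize}
\item[i)] no word of length $p+d$ occurs twice, so $\tau_k\le0$ for all $k\ge p+d-1$;
\item[ii)] $|\tau_{p+m}-2^p\gamma_m(F)|\le d2^d$ for $0\le m<d$;
\item[iii)] $\tau_k\le0$ for $k<p$, and for fixed $k$ we have $\tau_k\to-\infty$ as $p\to\infty$, uniformly in $d$ and $F$.
\end{itemize}
If $F$ is a disjoint union of balanced sets, the union of their systems may be taken as $\CC(F)$.

{\bf Claim 3.} Let $6\le\lambda<J\le q$ be integers, $d=q+\lambda$ and $p\ge5d$. There are nonempty balanced sets $D_r\subset A_r\subset\{0,1\}^d$, defined for integers $r\ge\log q$ with $\beta:=2(r+J)/q<1$, such that $A_{r+1}\subset A_r$ and the following hold with $V=2^{p-\lambda}|A_r|$.
\begin{itemize}
\item[i)] $1-q2^{-r-1}\le V/(q2^{p+q-r})\le1$.
\item[ii)] For $\DD=\CC(D_r)$, with implied constants depending only on $\lambda$,
$$\|\DD\|=(\lambda+O(\beta))V,\qquad\tau_{p+q}(\DD)=(g(\lambda-1,1)+O(\beta))V,$$
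and $\tau_k(\DD)\le O(\beta)V$ for $k<p+q$.
\item[iii)] Let $\beta\le2^{-J-5}$ and $k\notin[p,p+d-J)$. Then $\tau_k(\CC(A_r))\le0$. If also $k\notin[p+q,p+q+\lambda-6]$, then $\tau_k(\DD)\le0$.
\end{itemize}

\subsubsection*{Inserting cyclic words into a random word}
Let $y$ be a fixed word $v$ followed by fair coin tosses, and let $\CC$ be a system of cyclic words. Let $W_k$ be the number of pairs of places in the system $y\cup\CC$, at least one of them in $y$, at which the same word of length $k$ occurs.

{\bf Claim 4.}
\begin{itemize}
\item[i)] $E\,2^{\tau_k(y\cup\CC)}=2^{\tau_k(v\cup\CC)}$.
\item[ii)] $\tau_k(y\cup\CC)\ge\tau_k(\CC)-W_k$, and $E\,W_k\le\|y\cup\CC\|^2\,2^{|v|-k}$.
\item[iii)] Let $n\to\infty$ with $v$ fixed and $|y|\le n^{1+o(1)}$, and put $m=\lceil\frac54\log n\rceil$. Suppose that $\CC$ has at most $n^{1/8}$ members, each of length at least $n^{7/8}$, and that no word of length $m$ occurs twice in $\CC$. Assign to each member a segment of length $\Omega(n)$ in the random part of $y$.

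Then, with probability $1-o(1)$, the members can be cut open and inserted into their segments so that the resulting word has the same $\tau_k$ as $y\cup\CC$ for all $k$, and the same counts of words of length at most $m$. The same insertions have this property for each prefix of $y$ and the members whose segments it contains.
\end{itemize}

\subsubsection*{The LZ77 code}
We use the greedy parsing \cite{lz}: each phrase is the longest possible copy from the preceding text, or a new letter. As in \cite{src}, a phrase is described by the position of its source and its length. An integer $a$ is written in a prefix code of length $\log a+2\log\log(a+1)+O(1)$. The LZ77 test accepts $x$ at every level if $|LZ(x)|>|x|$.

{\bf Claim 5.} Let $x\in\{0,1\}^n$ have $z$ phrases. Suppose that at most $\mu$ positions of $x$ start a word of length $k$ that occurs in $x$ more than once.
\begin{itemize}
\item[i)] $zk\ge n-\mu$ and $|LZ(x)|\ge z\log(z/5)$.
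\item[ii)] If $k=\lceil\log n+\log\ell+\frac12\log\log\ell\rceil$, $\mu\le n/\ell$ and $n$ is large, then $|LZ(x)|>n$.
\end{itemize}

\section{The size of complete batteries for samples of a given length}

{\bf Theorem 1.} Fix $\alpha,\delta\in(0,1)$. Then $B(n,\delta,\alpha)=\log^*n+O(1)$ as $n\to\infty$. More precisely, for each $\eta\in(0,1-\delta)$ there is $C=C(\alpha,\delta,\eta)$ such that for large $n$:
\begin{itemize}
\item[i)] $B(n,\delta,\alpha)\le\log^*n+O(1/\delta)$, with an absolute implied constant;
\item[ii)] every battery with at most $\log^*n-C$ memories in $[\ell-\log\ell,\ \ell+\log\ell]$, whatever its other memories are, accepts at least $2^{(1-\delta-\eta)n}$ words $x$ with $\tau^*(x)\ge\delta n$ and $|LZ(x)|>n$.
\end{itemize}

{\it Proof.} We begin with an informal explanation. Call $\ell-k$ the \emph{depth} of the memory $k$. At depth $j>0$ the cost of learning is roughly $2^{-j}$ per letter, so a bias of this size goes unnoticed. Over about $2^j$ consecutive memories such a bias accumulates to several bits. This is enough to make contexts longer than $\log n$ repeat, and so to allow a large saving there. Thus a test at depth $j$ protects the depths up to about $2^j$, and no further.

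{\it The upper bound.} We treat a general level $\alpha=2^{-\theta n}$. Put
\begin{equation}\label{ji}
j_i=2Y_i,\qquad k_i=\max(\ell-j_i,0),\qquad\varepsilon_i=j_{i+1}(j_i+2)2^{-j_i}=4(Y_i+1)/Y_{i+1}.
\end{equation}
The series $\sum\varepsilon_i$ converges, and $j_i\le\ell$ implies $i<\log^*n$. For an integer $t\in[2,\ell]$ take the battery with equal weights on
\begin{equation}\label{bat}
S=\{\ell-j_i:\ j_i\le\ell\}\cup\{\ell-t,\ldots,\ell+t-1\}.
\end{equation}
It has at most $\log^*n+2t$ memories. If it accepts $x$, then $\tau_k$ and $\bar\tau_k$ are at most $\Delta=\theta n+4\ell^2$ for $k\in S$. By Claim 1~i),
\begin{equation}\label{block}
\sum_{k_{i+1}\le k<k_i}I_k\le(k_i-k_{i+1})\Delta+\varepsilon_in.
\end{equation}
As $k_0=\ell-2$ and $I_k\le n$, it follows that $\sum_{k<\ell}I_k\le\ell\Delta+O(n)$. Claim 1~ii) gives $\sum_{\ell\le k<\ell+t}I'_k\le4t\Delta+16n$. Apply Claim 1~iii) with $m=0$, $m'=\ell+t$ and $s=t-1$. Its first sum is empty, because $n<2^{\ell+1}$. Hence $\rep_{\ell+t}=O((n+\ell\Delta)/t)$.

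By (\ref{rep}) this bounds $\tau_k$ for $k\ge\ell+t$. For $k<\ell-t$, inequality (\ref{kt}) and Claim 1~i) give $\tau_k\le2\Delta+(t+2)2^{-t}n$. The remaining memories belong to $S$. So, for large $n$ and an absolute constant $C_0\ge1$,
$$\tau^*(x)\le C_0(2+\theta\ell)n/t.$$
Take $t=\lfloor C_0(2+\theta\ell)/\delta\rfloor+1$. This is at most $\ell$ if $\theta\le\delta/(2C_0)$ and $n$ is large. Under these conditions
\begin{equation}\label{up}
B(n,\delta,2^{-\theta n})\le\log^*n+O((1+\theta\ell)/\delta).
\end{equation}
For fixed $\alpha$ we have $\theta\ell\to0$, and i) follows.

{\it Words with a large saving at memory $\ell+t$.} Put $\rho=\delta+\eta/2$ and fix $\lambda\ge6$ with $\rho\,g(\lambda-1,1)>(\delta+\eta/4)\lambda$. Implied constants may now depend on $\delta$ and $\eta$. Given integers $t\ge\lambda$, $Q$ and $J$, define $\xi,r,q,p$ by
\begin{equation}\label{par}
\xi=\rho n2^{-\ell-t}/\lambda,\qquad Q\le\xi2^r<2Q,\qquad q=\lfloor\xi2^r\rfloor,\qquad p=\ell+t-q.
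\end{equation}
Then $q\le2^r$ and $r=t+\log Q+O(1)$. Suppose that these parameters satisfy the hypotheses of Claim 3. Part i) of that claim gives $\lambda V=\rho n(1+O(2^{-t}+1/Q))$, and $1/Q=O(\beta)$. By part ii) there are constants $t_0\ge\lambda$ and $\beta_0>0$ such that, for $t\ge t_0$ and $\beta\le\beta_0$,
\begin{equation}\label{D}
\|\DD\|\le(\delta+3\eta/4)n,\qquad\tau_{\ell+t}(\DD)\ge(\delta+\eta/8)n.
\end{equation}
Let $y$ consist of $n-\|\DD\|$ coin tosses. Claim 4~ii) gives $E\,W_{\ell+t}\le2^{1-t}n$, and so
\begin{equation}\label{gain}
P\{\tau_{\ell+t}(y\cup\DD)<\delta n\}\le2^{4-t}/\eta.
\end{equation}

{\it The lower bound.} Put $J_0=3$ and $J_{h+1}=8^{J_h}$. The disjoint intervals $(J_h/2,J_{h+1}/2]$ will be called \emph{bands}. A band is \emph{available} if $J_{h+1}\le\log\ell$. By induction $6J_h\le Y_{h+4}$, and $Y_{\log^*n-3}\le\log\ell$. So all bands with $h\le\log^*n-8$ are available.

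Increase $t_0$ so that the bound in (\ref{gain}) is at most $(1-\alpha)/2$ for $t\ge t_0$. Let $S$ be a battery as in ii), with $u$ memories in $[\ell,\ell+\log\ell]$. Among $u+1$ consecutive intervals of length $\lambda$ we find one that misses $S$:
\begin{equation}\label{free}
S\cap[\ell+t,\ \ell+t+\lambda)=\emptyset,\qquad t_0\le t\le t_0+\lambda u.
\end{equation}
Since $J_h\ge2^h$, at most $u+1+\log(4t_0+4\lambda)$ bands have $J_h<4t$. At most $\log^*n-C-u$ available bands contain the depth of a memory of $S$. So, if $C$ is large, some available band with $J_h\ge4t$ contains no such depth.

Use (\ref{par}) with $J=J_h$ and $Q=4^J$. If $t_0$ is large, then $r\le3J$ and $\beta\le8J4^{-J}\le\min(\beta_0,2^{-J-5})$. Also $d\le8^J\le\log\ell$ and $t=O(\log^*n)$. Thus Claims 2, 3 and 4~iii) apply. The depth of a memory in $[p,p+d-J)$ exceeds $J-t-\lambda\ge J/2$ and is at most $q\le8^J/2$. Hence no such memory is in $S$. By (\ref{free}) and Claim 3~iii), $\tau_k(\DD)\le0$ for all $k\in S$.

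Claim 4~i) now gives $E\sum_{k\in S}\omega_k2^{\tau_k(y\cup\DD)}\le1$, so this sum is below $1/\alpha$ with probability at least $1-\alpha$. With probability $1-o(1)$ we can insert $\DD$ into $y$ by Claim 4~iii), obtaining a word $x$ of length $n$. For the length $k$ of Claim 5~ii) we have $p+d\le k\le\frac54\log n$. So at most $2W_k$ positions of $x$ start a repeated word of length $k$. Since $E\,W_k\le n/(\ell\sqrt{\log\ell})$, we get $|LZ(x)|>n$ with probability $1-o(1)$.

Together with (\ref{gain}), this shows that a fraction at least $(1-\alpha)/2-o(1)$ of the words $y$ give a word $x$ with all the required properties. The word $y$ is determined by $x$ and the places of at most $n^{1/8}$ inserted blocks, so each $x$ arises from $2^{o(n)}$ words $y$. Finally, $|y|\ge(1-\delta-3\eta/4)n$ by (\ref{D}). This proves ii). \hfill$\square$

{\bf Comment.} The exponent $1-\delta$ in ii) is the largest possible, since at most $n2^{(1-\delta)n}$ words have $\tau^*\ge\delta n$. Also, $\delta$ may be close to 1. So a battery that is too small accepts words that some Krichevsky code compresses almost entirely.

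Now let us require a large saving from the battery itself.

{\bf Theorem 2.} For each $\delta\in(0,1)$ there are $c_\delta,C_\delta>0$ such that, for large $n$ and $C_\delta(\log\ell)/\ell\le\theta\le c_\delta$,
$$B(n,\delta,2^{-\theta n})=\Theta(\theta\log n).$$
The implied constants depend only on $\delta$.

{\it Proof.} The upper bound is (\ref{up}). For the lower bound put $\eta=(1-\delta)/2$, and take $t_0$ so large that the bound in (\ref{gain}) is at most $1/2$. Let $|S|\le\kappa\theta\ell$, where $\kappa$ is a small constant. Choose $t$ satisfying (\ref{free}) with $u=|S|$, and use (\ref{par}) with $Q=\lfloor\ell/20\rfloor$ and $J=\lambda+1$. Then
$$d\le\ell/9,\qquad p\ge0.9\,\ell,\qquad p+d\le1.1\,\ell,\qquad\beta=O(\kappa\theta+(\log\ell)/\ell).$$
If $\kappa$ is small and $C_\delta$ is large, Claims 2--4 apply and $\beta\le\beta_0$. Moreover, Claim 3~ii) gives $\tau_k(\DD)\le\theta n/2$ for $k<\ell+t$. Claim 2~i) gives $\tau_k(\DD)\le0$ for $k\ge\ell+t+\lambda$. Hence $E\sum_{k\in S}\omega_k2^{\tau_k(y\cup\DD)}\le2^{\theta n/2}$, and this sum reaches $2^{\theta n}$ with probability $o(1)$. By (\ref{gain}) and Claim 4~iii), the battery accepts a word with $\tau^*\ge\delta n$. \hfill$\square$

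\section{The size of batteries for infinite sequences}
A bias that has accumulated in a prefix does not disappear at once when the prefix is extended. A doubling battery can therefore test different depths at different lengths. We now find how much this helps. Put $\Lambda_\ell=\log^*2^\ell$.

{\bf Theorem 3.}
\begin{itemize}
\item[i)] There is a doubling battery $T$ with $|S_\ell|\le(2\sqrt2+o(1))\sqrt{\Lambda_\ell}$ and $R_T\cap Z=\emptyset$. Every $x\in R_T$ also satisfies $\liminf_n|LZ(x_1\ldots x_n)|/n\ge1$.
\item[ii)] If $T$ is a doubling battery with $\limsup_\ell|S_\ell|/\sqrt{\Lambda_\ell}<2$, then $\dim(R_T\cap Z)=1$.
\end{itemize}

{\it Proof of i).} Put $P_\ell=\lceil\sqrt{\Lambda_\ell/2}\,\rceil$ and $u_\ell=\lceil\Lambda_\ell^{1/4}\rceil$. Cut the positive integers into consecutive intervals, called \emph{sweeps}, so that a sweep beginning at $a$ has $P_a$ elements. Distribute the indices $0\le i<\Lambda_a$ among its elements \emph{in increasing order}, giving at most $\lceil\Lambda_a/P_a\rceil$ to each. With $j_i$ as in (\ref{ji}), let $S_\ell$ consist of the nonnegative numbers among
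\begin{itemize}
\item the integers in $[\ell-u_\ell,\ \ell+2P_\ell+u_\ell)$;
\item the numbers $\ell-j_i$, where $i<u_\ell$ or $i$ has been given to $\ell$.
\end{itemize}
This set has the stated size. Put $\omega_{\ell,k}=1/(\ell(\ell+1)|S_\ell|)$.

Let $x\in R_T$. Fix a large $\ell$, and write $n=2^\ell$, $u=u_\ell$, $M=2P_\ell$. At the lengths $n,2n,\ldots,2^Mn$ all tested memories have $\tau_k,\bar\tau_k\le\Delta=4\ell^2$. Let a superscript $r$ refer to the prefix of length $2^rn$, $0\le r\le M$, and define
$$\Psi^r_k=\sum_{|w|=k}\max\big(\bar N^r(w)-2^{\ell+M-k},\,0\big).$$
Clearly $\Psi^r_0=0$. All but at most $k$ of the cyclic occurrences of $k$-letter words in a prefix are also occurrences in every longer prefix. Hence
\begin{equation}\label{mono}
\Psi_k^r\le\Psi_k^{r'}+k\qquad(r\le r').
\end{equation}
For $m<m'$, compare the empirical distribution of $m'$-letter words with that of $m$-letter words extended by fair bits. By the chain rule their divergence is $(2^rn)^{-1}\sum_{m\le k<m'}I^r_k$. Extension by fair bits does not change $\Psi$. By Pinsker's inequality \cite{ct}, the total variation distance is at most the square root of the divergence. Therefore
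\begin{equation}\label{pin}
\Psi^r_{m'}\le\Psi^r_m+2^rn\Big((2^rn)^{-1}\sum_{m\le k<m'}I^r_k\Big)^{1/2}.
\end{equation}

The first sweep that begins after $\ell$ begins by $\ell+P_\ell$ and has at most $P_\ell+1$ elements. So it ends by $\ell+M$. Define $k_i$ by (\ref{ji}). If $k_i>0$, the index $i$ is given to an element $\ell+r_i$ of this sweep, and $r_i$ is nondecreasing in $i$. Apply Claim 1~i) to the prefix of length $2^{r_i}n$ with $j=j_i$. Then (\ref{pin}) gives
$$\Psi^{r_i}_{k_i}\le\Psi^{r_i}_{k_{i+1}}+2^Mn\sqrt{\varepsilon_i+\ell\Delta/n}.$$
Use this inequality and (\ref{mono}) alternately for $i=u,u+1,\ldots$, until the memory 0 is reached. We obtain
$$\Psi^0_{k_u}\le\sum_{u\le i<\Lambda_\ell}\Big(\ell+2^Mn\sqrt{\varepsilon_i+\ell\Delta/n}\Big)=o(n).$$
The last step holds because $M=O(u^2)$, $2^M\le\ell$, and $\sum_{i\ge u}\sqrt{\varepsilon_i}=O(1/Y_u)$.

Now consider the prefix of length $n$, and put $m=k_u$, $m'=\ell+M+u$. Inequality (\ref{block}) for $i<u$, and Claim 1~ii) for the memories in $[\ell,m')$, give $\sum_{m\le k<m'}I'_k=O(n)$. Apply Claim 1~iii) with $s=u-1$. Its first sum runs over words with $\bar N(w)>2\cdot2^{\ell+M-m}$, so it is at most $2\Psi^0_m$. Thus
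$$\rep_{m'}\le2\Psi^0_m+O(n/u)=o(n).$$
By (\ref{rep}), $\tau_k\le o(n)$ for $k\ge m'$. Claim 1~i) with $j=u$ gives the same for $k<\ell-u$, and the other memories belong to $S_\ell$. These bounds are uniform in $k$, so $x\notin Z$.

Finally, $m'=(1+o(1))\ell$. So Claim 5~i) with $k=m'$ gives $|LZ(x_1\ldots x_{n'})|\ge(1-o(1))n'$ for all $n'\in(n/2,n]$.

{\it Proof of ii).} We build a random sequence in stages. In each stage a linear saving appears at one untested memory $\ell+t$. The bias that makes it possible is removed during the next $t+O(1)$ doublings, before the battery tests the corresponding band.

Let $c<2$ be such that $|S_\ell|\le c\sqrt{\Lambda_\ell}$ for large $\ell$. Fix a large integer $s$ and put $\epsilon=2^{6-s}\le1/4$. Stage $j\ge1$ starts with the word $v$ produced by the earlier stages. Its parameters will depend on $v$ only through $|v|$. Put $t_0=|v|+s+j+6$.

{\it The choice of parameters.} Take a large $\Lambda$ and put $L=c\sqrt\Lambda$. We work in the interval $Y_{\Lambda-2}<\ell\le Y_{\Lambda-1}$, where $\Lambda_\ell=\Lambda$, and we may assume $\ell>|v|$. Let $t_\ell$ be the least $t\ge t_0$ with $\ell+t\notin S_\ell$. Then $t_\ell\le t_0+L$, and $S_\ell$ has at most $L+t_0-t_\ell$ memories of positive depth.

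Start at the left end of the interval. As long as there is $\ell'\in(\ell,\ell+t_\ell+s)$ with $t_{\ell'}<t_\ell$, replace $\ell$ by $\ell'$. There are at most $L$ moves, each of length $O(L)$, so we stay far from the right end. For the final $\ell$ put $n=2^\ell$, $t=t_\ell$ and $M=t+s$. The sets $S_\ell,\ldots,S_{\ell+M-1}$ together have at most
$$(t+s)(L+t_0-t)\le(L+t_0+s)^2/4=(c^2/4+o(1))\Lambda$$
memories of positive depth, each depth being measured at its own length. There are at least $\Lambda-O(\log\Lambda)$ available bands with $J_h\ge4M$. Since $c<2$, one of them contains none of these depths. For this band put
$$J=J_h,\qquad\lambda=6,\qquad q=4^J,\qquad r=2J+M,\qquad p=\ell+t-q,$$
and consider the chain of balanced sets
$$F_0=D_r\ \subset\ F_1=A_{r-1}\ \subset\ \ldots\ \subset\ F_{M-1}=A_{r-M+1}\ \subset\ F_M=\{0,1\}^d.$$
Claim 3 applies to $F_0,\ldots,F_{M-1}$ with $\beta\le8J4^{-J}\le2^{-J-5}$. Let $\CC_0=\CC(F_0)$, and let $\CC_i=\CC_{i-1}\cup\CC(F_i\setminus F_{i-1})$. Then $\CC_i$ serves as $\CC(F_i)$. Claim 3~i) gives $\|\CC_i\|\le\epsilon2^in$ for $i<M$, and for $i=M$ this follows from $p+d=\ell+t+6$. For $D_r$ we have $V\ge2^{-s-1}n$. Since $g(5,1)=\log(21/16)>1/3$, Claim 3~ii) gives $\tau_{\ell+t}(\CC_0)\ge V/4$.

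At each length $2^in$ with $i<M$, the depths of the memories in $[p,p+d-J)$ lie in $(J-t-6,\ q+M]$. This interval is inside the chosen band. For $\lambda=6$ the other exceptional interval in Claim 3~iii) is the single memory $\ell+t$, which is not in $S_\ell$. Hence
\begin{equation}\label{neg}
\tau_k(\CC_i)\le0\ \text{ for }i<M,\ k\in S_{\ell+i};\qquad\tau_k(\CC_M)\le0\ \text{ for all }k.
\end{equation}
The last assertion follows from Claim 2, since $\gamma_m(\{0,1\}^d)\le-1$. For large $\Lambda$, (\ref{neg}) remains true with $v\cup\CC_i$ in place of $\CC_i$. Indeed, $v$ affects only the memories $k<|v|$ and adds at most $|v|$ to their savings, so Claim 2~iii) applies.

{\it The stage.} Put $n_{-1}=n/2$ and $n_i=2^in-\|\CC_i\|$. Then $n_i-n_{i-1}\ge n/4$. Extend $v$ by coin tosses to a word $y$ of length $n_M$. By Claim 4~iii), insert the members that first appear in $\CC_i$ into the segment $(n_{i-1},n_i]$ of $y$. The result has length $2^Mn$. Its prefix of length $2^in$ has the same savings as the system $y_1\ldots y_{n_i}\cup\CC_i$.

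Call the stage successful if the insertion is possible and $W_{\ell+t}\le V/8$ for the system with $i=0$. The second condition fails with probability at most $2^{|v|+s+4-t}\le2^{-j-2}$, by Claim 4~ii). We take $\Lambda$ so large that the first also fails with probability at most $2^{-j-2}$. After a failure the construction stops. The event $G$ that all stages succeed has probability at least $1/2$. On $G$ we obtain an infinite sequence $x$, and in every stage $\tau_{\ell+t}(x_1\ldots x_n)\ge V/8\ge2^{-s-4}n$. So $x\in Z$.

{\it Acceptance.} For every $a$ and every $k\in S_a$,
\begin{equation}\label{exp}
E\big(1_G\,2^{\tau_k(x_1\ldots x_{2^a})}\big)\le1.
\end{equation}
If $a=\ell+i$ with $0\le i\le M$ in some stage, this follows from (\ref{neg}) and Claim 4~i), after conditioning on $v$. The argument uses only the success of the stages up to the current one, and for $i=M$ it covers all $k$. At any other tested length, the prefix is the output of the completed stages followed by coin tosses. By Claim 4~i) with empty $\CC$, these tosses do not change the expectation. So (\ref{exp}) holds in all cases. Multiplying it by $\omega_{a,k}$ and summing, we see that $x\in R_T$ almost surely on $G$.

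{\it The dimension.} On $G$, at most $(2\epsilon+o(1))n'$ of the first $n'$ letters of $x$ are inserted ones, and they form $O((n')^{1/8})$ intervals. There are $2^{o(n')}$ choices of these intervals. Given the intervals, the prefix determines the first $(1-2\epsilon-o(1))n'$ coin tosses. So the distribution of $x$ on $G$ gives mass at most $2^{-(1-2\epsilon)n'+o(n')}$ to each cylinder of length $n'$. Hence $\dim(R_T\cap Z)\ge1-2\epsilon$, and it remains to let $s\to\infty$. \hfill$\square$

{\bf Comment.} The sequences with duplicated blocks in \cite[Theorem 2]{src} are compressed linearly by LZ77, so the battery of part i) rejects them. This does not contradict that theorem, in which the Krichevsky codes are restarted after a fixed number of letters.

\section{Conclusion}
The battery (\ref{bat}) suggests a simple rule for choosing memories. One should take an interval around $\ell=\lfloor\log n\rfloor$, together with $\ell-2$, $\ell-4$, $\ell-8$, $\ell-32$ and so on. For fixed $\alpha$ and $\delta$ this is optimal up to an additive constant. Memories of order $\log\log n$ or $\sqrt{\log n}$ are not needed for $\delta$-completeness, although they may be useful against smaller defects.

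The lower bounds are asymptotic, and we have not tried to make their constants small. They concern the Krichevsky tests defined in Section II, and say nothing about other statistics of word frequencies. In Theorem 3 the best constant lies between $2$ and $2\sqrt2$; we have not determined it.

\section{Appendix}
\subsection{Proof of Claim 1}
i) Put $k=\ell-j$, so that $n2^{-k}<2^{j+1}$. By (\ref{kt}) and the concavity of the logarithm,
$$I_k\le\bar\tau_k+\sum_{|w|=k}\Big(1+\tfrac12\log(1+\bar N(w))\Big)\le\Delta+2^k(j+2).$$
It remains to use $2^k\le2^{-j}n$ and the monotonicity of $I_k$.

ii) We show that for $a+b\ge2$
\begin{equation}\label{loc}
I(a,b)\le4g(a,b)+16\big(\sqrt a+\sqrt b-\sqrt{a+b}\big).
\end{equation}
Let $b\le a$. If $b=0$, then (\ref{step}) gives $g\ge(a-1)\log(3/2)\ge a/4$, and $I=a$. Let $b\ge1$ and $\nu=a+b$. The last term of (\ref{loc}) is at least $8\sqrt b$, and (\ref{kt}) gives $4g-I\ge3I-2\log\nu-4$. If $\nu\le4b$, this is at least $-8-2\log b\ge-8\sqrt b$. If $\nu>4b$, then $I\ge\nu/6$, and $\nu/2-2\log\nu-4\ge-8$. This proves (\ref{loc}).

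For $a+b\le1$ the right side of (\ref{loc}) is zero. Sum over all contexts with lengths in $[m,m')$. The square roots telescope to at most $\sum_{|w|=m'}\sqrt{\bar N(w)}\le n$.

iii) From each word $w$ of length $m$ with $\bar N(w)>0$ grow a binary tree. A node $u$ gets the children $u0,u1$ if $|u|<m'$ and $\bar N(u)\ge2$. For a leaf $u$ put $\phi(u)=2^{m-|u|}\bar N(w)$. The sum of $\phi(u)$ over the leaves of all the trees is $n$, and telescoping gives
$$\sum_{m\le k<m'}I'_k=\sum_{\text{leaves }u}\bar N(u)\log\frac{\bar N(u)}{\phi(u)}.$$
Each term is at least $-\phi(u)$, because $\xi\log\xi\ge-1$ for $\xi\ge0$. Every $u$ of length $m'$ with $\bar N(u)\ge2$ is a leaf. If its root has $\bar N(w)\le2^{m'-m-s}$, then $\phi(u)\le2^{-s}$ and its term is at least $s\bar N(u)$. So such words have total count at most $(n+\sum I'_k)/s$. The remaining words are covered by the first sum in iii).

\subsection{Proof of Claim 2}
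Fix a primitive polynomial $\sum_{j=0}^pf_jX^j$ over $GF(2)$. The \emph{syndrome} of a word $w$ of length $p+m$ is the word $\sigma(w)$ of length $m$ with letters $\sum_jf_jw_{i+j}$, $1\le i\le m$. Since $f_p=1$, the first $p$ letters and the syndrome may be prescribed arbitrarily, and they determine $w$.

A balanced set of edges of a de Bruijn graph splits into closed trails. So there are cyclic words whose subwords of length $d$ are exactly the members of $F$, each occurring once. Let $e$ be one of them, of length $L\le2^d$. A \emph{state} is a pair consisting of a word of length $p$ and a position $i$ of $e$. In one step we append the letter that makes the syndrome equal to $e_i$, delete the first letter, and advance $i$. Since $f_0=1$, this is a permutation of the states. Each of its cycles spells a cyclic word.

After $L$ steps the word undergoes an affine map. Under a suitable identification with $GF(2^p)$, its linear part is multiplication by $\zeta^L$, where $\zeta$ is a primitive element. As $0<L<2^p-1$, the map has one fixed point, and the other points form $\gcd(L,2^p-1)\le L$ orbits of equal size. So the permutation has one \emph{short} cycle of length $L$, and at most $L$ other cycles, each of length at least $2^p-1$. Let $\CC(F)$ consist of the latter cycles, for all $e$. The assertions about number, lengths and disjoint unions follow.

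Keep the short cycles for the moment. Then the subwords of length $p+d$ are exactly the words with syndrome in $F$, each occurring once. This proves i). A word $w$ with $p\le|w|\le p+d$ occurs $F(\sigma(w))$ times, and hence $\tau_{p+m}=2^p\gamma_m(F)$. For $k<p$ every word of length $k+1$ occurs $b=|F|2^{p-k-1}$ times, and hence $\tau_k=2^kg(b,b)\le-2^k$.

Deleting the short cycles removes $|F|\le2^d$ observations at each memory. For $k\ge p$ each removal changes $\tau_k$ by at most $d$, by (\ref{step}). This proves ii).

Let $k<p$. If $b\ge2^{2d+1}$, each removal increases $\tau_k$ by at most $\log\frac b{b-2^d}\le2^{-d}$. So $\tau_k(\CC(F))\le2^kg(b,b)+1\le0$. For fixed $k$ and large $p$ this case applies, and the bound tends to $-\infty$. If $b<2^{2d+1}$, then $k\ge p-2d-1\ge3d-1$, and the total increase is at most $(2d+2)2^d\le2^k$. This proves iii).

\subsection{Proof of Claim 3}
For $e\in\{0,1\}^d$ define
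$$e'=(e_i\oplus e_{i+\lambda})_{1\le i\le q},\qquad e''=(e_i\oplus e_{i+q})_{1\le i\le\lambda}.$$
Let $A_r$ be the set of $e$ for which $e'$, read cyclically, contains the pattern $10^{r-1}$. Let $D_r$ be the set of $e\in A_r$ for which $e''$ contains exactly one 1. Clearly $A_{r+1}\subset A_r$. The permutation
$$e\mapsto e_2\ldots e_d\,(e_1\oplus e_{1+\lambda}\oplus e_{1+q})$$
rotates both $e'$ and $e''$ by one place. It therefore preserves $A_r$ and $D_r$, and so these sets are balanced.

If $e$ is uniformly distributed, so is $e'$. Two occurrences of the pattern cannot overlap. The first two inclusion--exclusion bounds give
$$q2^{-r}(1-q2^{-r-1})\le2^{-d}|A_r|\le q2^{-r},$$
which is i).

Let $1\le j\le J$. Call a word of length $d-j$ \emph{inner} if all its extensions to length $d$ are in $A_r$. The first $d-j$ letters of $e$ determine all but the last $j$ letters of $e'$. So, if $e\in A_r$ and this prefix is not inner, an occurrence of the pattern meets the last $j$ letters of $e'$. The number of such $e$ is at most $(r+j)2^{d-r}\le\beta|A_r|$. Hence the number of inner words lies between $(1-\beta)2^{-j}|A_r|$ and $2^{-j}|A_r|$. Since $|g(a,b)|\le a+b$, the members without an inner prefix contribute at most $\beta|A_r|$ in absolute value to $\gamma_m$, for any $m\ge d-j$.

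For an inner $w$ we have $A_r(w0)=A_r(w1)\ge1$. Given the first $q$ letters of $e$, its last $\lambda$ letters correspond bijectively to $e''$. So, if $j>\lambda$, we also have $D_r(w0)=D_r(w1)\ge1$. Therefore
\begin{equation}\label{g1}
\gamma_{d-j}(F)\le(2\beta-2^{-j})|A_r|
\end{equation}
for $F=A_r$, $1\le j\le J$, and for $F=D_r$, $\lambda<j\le J$.

An inner word of length $q$ has $\lambda$ extensions in $D_r$, one for each position of the 1 in $e''$. In particular $D_r$ is nonempty, and $|D_r|$ differs from $\lambda2^{-\lambda}|A_r|$ by at most $\beta|A_r|$. At memory $q+i$, $0\le i<\lambda$, these extensions give one context with counts $\lambda-1-i$ and $1$. Their other contexts occur once. Therefore
\begin{equation}\label{g2}
\big|\gamma_{q+i}(D_r)-g(\lambda-1-i,1)\,2^{-\lambda}|A_r|\big|\le2\beta|A_r|.
\end{equation}

The sum $\sum_{|w|=m}I(D_r(w0),D_r(w1))$ is nondecreasing in $m<d$, because $D_r$ is balanced and $I$ is subadditive. For $m=q-1$ the inner words contribute zero, so the sum is at most $\beta|A_r|$. By (\ref{kt}), $\gamma_m(D_r)\le\beta|A_r|$ for all $m<q$. Now ii) follows from Claim 2, since $d2^d\le\beta V$.

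For iii), note that $2^{g(a,1)}$ equals $\frac12,\frac12,\frac58,\frac78$ for $a=1,2,3,4$. Let $\beta\le2^{-J-5}$. Then (\ref{g1}), and (\ref{g2}) for $\lambda-5\le i\le\lambda-2$, give $\gamma_m\le-2^{-J-2}$ for the corresponding $m$. By Claim 2~ii), $\tau_{p+m}\le-2^{p-J-2}+d2^d\le0$. The memories $k<p$ and $k\ge p+d-1$ are covered by Claim 2~iii) and~i).

\subsection{Proof of Claim 4}
i) Add the random letters of $y$ one at a time. If a letter creates an observation, then by (\ref{step}) it multiplies $2^{\tau_k}$ by $\frac{2a+1}{a+b+1}$ or by $\frac{2b+1}{a+b+1}$. The mean of these factors is 1.

ii) Add the observations of $y$ to $\CC$ one at a time. If a context has already been observed $\nu$ times, the loss is at most $\log(\nu+1)\le\nu$. This gives the first inequality. For a given pair of places, consider the one in $y$, or the later one if both are in $y$. The word there has at least $k-|v|$ random letters, and each must equal a letter that is already determined. So the two words are equal with probability at most $2^{|v|-k}$.

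iii) We first find, for each $c\in\CC$, a subword $w$ of $c$ of length $m$ that occurs in $y$ exactly once, inside the assigned segment. Cut the segment into disjoint blocks of length $m$. The number of blocks that are subwords of $c$ is binomial, with mean
$$\mu\ge n^{1-o(1)}|c|2^{-m}\ge n^{5/8-o(1)}.$$
By Chebyshev's inequality it exceeds $\mu/2$ with probability at least $1-4/\mu$. The expected number of such blocks that occur again in $y$ is at most
$$n^{2+o(1)}|c|4^{-m}+n^{1+o(1)}2^{-m}\le\mu\,n^{-1/4+o(1)}.$$
The first term counts disjoint second occurrences in the random part. The second counts those that overlap the block or meet $v$. By Markov's inequality, a suitable $w$ is missing with probability at most $n^{-1/4+o(1)}$. There are at most $n^{1/8}$ members, so with probability $1-o(1)$ each has a suitable $w$.

Such a word occurs in the system exactly twice: once in $c$ and once in $y=y'wy''$. Let $c_0$ be the rotation of $c$ that begins with $w$. Replace $y$ and $c$ by the single word $y'c_0wy''$. Starting from any place in $y'$ or $c_0$, we read the same letters before and after the replacement, up to the end of the next copy of $w$. So the count of a word can change only if it contains $w$ followed by a further letter. In particular, the counts of words of length at most $m$ are preserved. So are the terms of (\ref{tau}) whose contexts do not contain $w$.

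A context containing $w$ occurs at most twice. It contributes to (\ref{tau}) only if it occurs twice, and then its occurrences are aligned on the two occurrences of $w$. Compare the texts to the left of the two occurrences of $w$ letter by letter, and do the same on the right. Each comparison stops within $|c|$ letters, at a mismatch or at an end of $y$; otherwise $w$ would occur twice in $y$. Within this range the replacement preserves the two left texts and exchanges the two right texts. Hence the same contexts occur twice, with the same pairs of following letters. Thus every $\tau_k$ is preserved.

Since the counts of words of length $m$ are unchanged, we can insert the other members in turn. Each is placed in front of a letter of its segment. The same argument applies to a prefix of $y$ and the members whose segments it contains.

\subsection{Proof of Claim 5}
i) A phrase has at most $k$ positions at which the word of length $k$ is not contained in the copied text. Hence $zk\ge n-\mu$.

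By maximality, two equal phrases that are followed by the same letter must be adjacent. There are two possible following letters and one last phrase, so any word is a phrase at most five times. Thus any pair (position, length) is used at most five times. If $b_i$ is the number of bits spent on the $i$-th phrase, Kraft's inequality gives $\sum_i2^{-b_i}\le5$. By convexity $\sum_ib_i\ge z\log(z/5)$.

ii) We discard three kinds of phrases. There are $O(\sqrt n)$ phrases shorter than $\ell/2$. There are at most $\mu/k\le n/\ell^2$ phrases longer than $2k$. Among the others, $O(n/\ell^2)$ have a source position at most $n/\ell^3$. By i), the number of remaining phrases is $z'\ge(1-O(1/\ell))n/k$. For them
$$\sum2^{-b_i}=O\Big(\sum_{n/\ell^3<a\le n}\frac1{a\log^2a}\ \sum_{\ell/2\le a'\le2k}\frac1{a'\log^2a'}\Big)=O\Big(\frac1{\ell^2\log\ell}\Big).$$
By convexity their mean cost is at least
$$\log z'+2\log\ell+\log\log\ell-O(1)\ge k+\tfrac12\log\log\ell-O(1).$$
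Multiplying by $z'$, we get $|LZ(x)|\ge n\big(1+(\tfrac12\log\log\ell-O(1))/k\big)$. This exceeds $n$ when $n$ is large.

\end{document}
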